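# Positive Definite Quadrature for Equivariant Kernels: Extra Nodes or Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant matrix valued kernels are defined by integrals over a group, which in computations are replaced by finite sums. This paper studies how many nodes such a sum needs if it is to preserve positive definiteness. We consider a compact connected Lie group of dimension $d$ and rank $r$, and quadrature rules that are exact of degree $t$ and independent of the patterns. Ordinary rules need on the order of $t^d$ nodes. We prove that a rule with nonnegative weights that preserves positive definiteness needs at least a constant times $t^{d+(d-r)/6}$ nodes, and that $O(t^{d+(d-r)})$ nodes suffice. Hence such rules attain the usual order exactly when the group is abelian. For 3D rotations the lower bound improves to $t^{17/5}$. If some pattern has no symmetry, the lower bounds already apply when positive definiteness is required for a single Gaussian kernel. We also show that negative weights of any fixed positive total mass, however small, bring the number of nodes back to $O(t^d)$.

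**Keywords:** matrix kernels, equivariance, group integration, positive definiteness, quadrature, designs, compact Lie groups

## 1. Introduction

Group integration is a standard way to build symmetry into a kernel method. Haasdonk et al. (2005) used it to obtain invariant kernels. Reisert and Burkhardt (2007) extended it to vector valued equivariant functions by means of the Group Integration Matrix kernel (GIM-kernel)

$$K(\mathbf x_1,\mathbf x_2)=\int_{\mathcal G}k(\mathbf x_1,g\mathbf x_2)\,\rho_g\,dg. \tag{1}$$

In their object detector $k$ is a Gaussian and $\mathcal G=SO(2)$. They replace the integral by a sum over equally spaced angles, using enough of them for a polynomial kernel of low degree, and they expect no difficulty in passing to 3D rotations.

Equally spaced angles form a subgroup. For this reason the sum is again a positive definite kernel, so that regularized learning problems stay convex and Gram matrices remain covariance matrices. The group $SO(3)$ has no fine finite subgroups. One can keep positive definiteness by averaging over both arguments of $k$ (see, for example, van der Wilk et al., 2018), but this squares the number of terms. Steinert and Ginsbourger (2026) discuss the cost of single and double integration as an obstacle for equivariant Gaussian processes. We ask whether a well chosen single sum can preserve positive definiteness at no extra cost.

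Without this requirement the order of the cost is known. On a group of dimension $d$, exactness of degree $t$ needs a constant times $t^d$ nodes by a dimension count, and Tchakaloff's theorem attains this order with nonnegative weights. Lower bounds of this type are found in Delsarte et al. (1977) for spheres, Roy and Scott (2009) for unitary groups and Klintebäck et al. (2026) for $SO(3)$. For recent work on linear programming bounds see Salmon (2026). Rules for $SO(3)$ are given by Gräf and Potts (2009), and even equal weights allow $O(t^3)$ nodes (Bondarenko et al., 2013, applied to the sphere $S^3$). These lower bounds hold for all nonnegative rules, so none of them can exceed the order $t^d$.

We show that positive definiteness changes the exponent. For a compact connected Lie group of dimension $d$ and rank $r$, the least number of nodes of a rule exact of degree $t$ has the following order.

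| Requirement on the rule | General group | $SO(3)$ |
|---|---|---|
| nonnegative (known) | $t^d$ | $t^3$ |
| nonnegative and positive definite | between $t^{d+(d-r)/6}$ and $t^{d+(d-r)}$ | between $t^{17/5}$ and $t^5$ |
| positive definite, negative mass at most a fixed $\varepsilon>0$ | $t^d$ | $t^3$ |

The main results are the lower bound in the second row and the construction in the third. The second row determines the excess over $d$ in the exponent within a factor of six for every group. We do not determine its exact value.

The lower bound studies the conjugates of elements close to the identity. This idea comes from the classical proofs of Jordan's theorem on finite linear groups. Breuillard and Green (2012), drawing on Solymosi (2005), applied it to approximate subgroups of unitary groups, and theirs is the closest earlier argument we know. We combine the idea with a Schur product of two Gram matrices, which gives explicit exponents without any structure theorem. Schur products were used for a different quadrature problem, that of worst case errors, by Hinrichs et al. (2020).

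Section 2 characterizes the rules that preserve positive definiteness and gives the upper bound for nonnegative weights. Section 3 proves the lower bound, and Section 4 constructs the rules with signed weights. Section 5 draws the consequences for Gaussian kernels, and Section 6 lists what remains open.

## 2. Discretized Group Integration Kernels

We first fix the notation. Then we translate positive definiteness of the discretized kernel into a property of the rule and give examples.

### 2.1 Preliminaries and Notation

Throughout, $\mathcal G$ is a compact connected Lie group of dimension $d\ge1$ and rank $r$, with identity $e$ and Haar probability measure $dg$, also written $\mathrm{vol}$. It is abelian exactly when $d=r$. For the standard facts about such groups we refer to Bröcker and tom Dieck (1985).

We fix an Ad-invariant inner product on the Lie algebra. It induces a bi-invariant distance. We write $|g|$ for the distance from $g$ to $e$ and put $B_s=\{g:|g|\le s\}$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the group and its inner product, unless stated otherwise. Thus $\mathrm{vol}(B_s)\asymp s^d$ for $0<s\le1$. We fix $s_0\in(0,1]$ smaller than half the injectivity radius.

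Representations are continuous and unitary. The regular representation on $L^2(\mathcal G)$ is $(\lambda(g)f)(h)=f(g^{-1}h)$. The *degree* of a finite dimensional representation is

$$|\pi|=\max_{|X|=1}\|d\pi(X)\|.$$

It satisfies $\|\pi(g)-I\|\le|\pi||g|$ and $|\pi\otimes\pi'|\le|\pi|+|\pi'|$. For irreducible $\pi$ it is the length of the highest weight. On $SO(3)$, with $|g|$ the rotation angle, the Wigner matrix of size $2l+1$ has degree $l$.

Let $\mathcal P_t$ be the span of the matrix entries of the irreducible representations of degree at most $t$. This space is closed under translations and complex conjugation, and $\mathcal P_s\mathcal P_t\subset\mathcal P_{s+t}$. By Weyl's dimension formula, $n_t:=\dim\mathcal P_t\asymp(1+t)^d$. With $\chi_\pi$ the character of an irreducible $\pi$, the Dirichlet kernel

$$D_t=\sum_{|\pi|\le t}(\dim\pi)\,\chi_\pi$$

is real and invariant under conjugation. It satisfies $D_t(e)=\|D_t\|_\infty=\|D_t\|_2^2=n_t$.

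We identify a finitely supported function $w:\mathcal G\to\mathbb R$ with a signed measure. The points of its support are its *nodes*, and their number is $N(w)$. We write $w(f)=\sum_gw(g)f(g)$, $\pi(w)=\sum_gw(g)\pi(g)$ and $w^\vee(g)=w(g^{-1})$. If $w=w^\vee$, then $w$ is *symmetric* and every $\pi(w)$ is hermitian. For an integrable function $f$ we put $\pi(f)=\int f(g)\pi(g)\,dg$.

**Definition 2.1 (Rules)** *A rule is a finitely supported real function $w$ with $\sum_gw(g)=1$. It is exact of degree $t$ if $w(f)=\int f\,dg$ for all $f\in\mathcal P_t$. It is positive definite if $\pi(w)\succeq0$ for every irreducible $\pi$. Its negative mass is $\sum_g\max(-w(g),0)$.*

Exactness means that $\pi(w)=0$ for all nontrivial irreducible $\pi$ with $|\pi|\le t$. It forces $N(w)\ge n_{t/2}\gtrsim t^d$. Otherwise some nonzero $f\in\mathcal P_{t/2}$ would vanish at all nodes, and $|f|^2$ would not be integrated exactly.

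We use Tchakaloff's theorem in the following form (see Bayer and Teichmann, 2006). Let $V$ be a finite dimensional space of continuous functions on $\mathcal G$ that contains the constants and is closed under complex conjugation. Then every finite nonnegative measure has the same integrals on $V$ as some nonnegative measure with at most $\dim V+1$ nodes.

### 2.2 Motivation

Let $\mathcal G$ act orthogonally on a finite dimensional Euclidean space $\mathcal X$, and by $\rho$ on a finite dimensional complex Hilbert space $\mathcal Y\ne\{0\}$. Let $k$ be a continuous scalar kernel with $k(g\mathbf x_1,g\mathbf x_2)=k(\mathbf x_1,\mathbf x_2)$. A rule $w$ turns (1) into

$$K_w(\mathbf x_1,\mathbf x_2)=\sum_gw(g)\,k(\mathbf x_1,g\mathbf x_2)\,\rho_g .$$

We call $K_w$ a *kernel* if $\sum_{i,j}\langle\mathbf y_i|K_w(\mathbf x_i,\mathbf x_j)\mathbf y_j\rangle\ge0$ for all finite families $\mathbf x_i\in\mathcal X$, $\mathbf y_i\in\mathcal Y$. For a polynomial $k$, a rule of sufficiently high degree gives $K_w=K$. For a Gaussian $k$, being a kernel is a condition on all representations at once.

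**Proposition 2.2** *Let $w$ be a rule.*

*a) If $w$ is positive definite, then $K_w$ is a kernel for all $k$ and $\rho$.*

*b) Suppose that some $\mathbf x_0\in\mathcal X$ has trivial stabilizer. If $K_w$ is a kernel for one $\rho$ and one Gaussian $k_\sigma(\mathbf x_1,\mathbf x_2)=e^{-\|\mathbf x_1-\mathbf x_2\|^2/\sigma^2}$, then $w$ is positive definite.*

**Proof** Let $\Phi$ be the canonical feature map into the complex reproducing kernel Hilbert space of $k$. The formula $U_g\Phi(\mathbf x)=\Phi(g\mathbf x)$ defines a representation $U$. For $\xi=\sum_i\Phi(\mathbf x_i)\otimes\mathbf y_i$ we have

$$\sum_{i,j}\langle\mathbf y_i|K_w(\mathbf x_i,\mathbf x_j)\mathbf y_j\rangle=\langle\xi|(U\otimes\rho)(w)\,\xi\rangle .$$

Such vectors are dense. So $K_w$ is a kernel exactly when $\pi(w)\succeq0$ for all irreducible $\pi$ contained in $U\otimes\rho$. This proves a).

For b), the map $f\mapsto\int f(g)\Phi(g\mathbf x_0)\,dg$ intertwines $\lambda$ with $U$. If $f\neq0$, the image $m$ of $f\,dg$ under the injective map $g\mapsto g\mathbf x_0$ is a nonzero measure. The squared norm of the integral is $\iint k_\sigma\,d\bar m\,dm$, which is positive because the Gaussian has a strictly positive Fourier transform. The map is therefore injective, and $U$ contains every irreducible representation. Given $\pi$, choose an irreducible $\pi'$ contained in $\pi\otimes\bar\rho$. Then $\pi$ is contained in $\pi'\otimes\rho$, and hence in $U\otimes\rho$. ■

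### 2.3 Examples of Positive Definite Rules

The uniform rule on a finite subgroup is positive definite, since each $\pi(w)$ is an orthogonal projection. So is $q*q^\vee$ for any rule $q$, since $\pi(q*q^\vee)=\pi(q)\pi(q)^\dagger$. The latter corresponds to averaging over both arguments and gives $O(t^{2d})$ nodes. The two examples can be combined.

**Proposition 2.3** *For every $t\ge1$ there is a nonnegative positive definite rule, exact of degree $t$, with $\lesssim t^{2d-r}$ nodes.*

**Proof** Let $T$ be a maximal torus and $u$ the uniform rule on $Z=\{z\in T:z^M=e\}$, which has $M^r$ elements. A character of $T$ that is trivial on $Z$ is an $M$-th power. For a suitable $M\asymp t$, every nontrivial character of this kind has degree greater than $t$. Hence

$$\sum_zu(z)f(gz)=\int_Tf(gz)\,dz\qquad(f\in\mathcal P_t). \tag{2}$$

The right side lies in the space $V$ of right $T$-invariant functions in $\mathcal P_t$.

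For $f\in V$ and $|X|=1$, the function $h\mapsto f(g\exp hX)$ is an exponential sum with frequencies in $[-t,t]$. By Bernstein's inequality $f$ has Lipschitz constant at most $t\|f\|_\infty$. So $f=0$ if it vanishes on a $1/(2t)$-net of $\mathcal G/T$. This shows that $\dim V\lesssim t^{d-r}$.

Tchakaloff's theorem gives a nonnegative rule $q$ with $\lesssim t^{d-r}$ nodes that is exact on $V$. By (2), $q*u$ is exact of degree $t$. The rule $w=(q*u)*(q*u)^\vee=q*u*q^\vee$ has the required properties and at most $N(q)^2M^r$ nodes. ■

## 3. Counting Nodes

The lower bound uses only one consequence of accuracy, namely that no small ball carries too much weight.

**Definition 3.1 (Flat Rule)** *Let $A\ge1$ and $0<\delta\le1$. A rule $w$ is $(A,\delta)$-flat if $|w|(gB_\delta)\le A\delta^d$ for all $g\in\mathcal G$.*

Two nodes $a,b$ have the two quotients $a^{-1}b$ and $ba^{-1}$, which are conjugate by $a$. If there are few nodes, positive definiteness forces both quotients to be nodes for many nearby pairs. Flatness limits the number of such pairs. The next two lemmas supply the two halves of this argument.

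### 3.1 Left and Right Quotients

**Lemma 3.2** *A positive definite rule $w$ is symmetric and satisfies $w(e)>0$. Moreover,*

$$Q(a,b)=w(a^{-1}b)\,w(ba^{-1})$$

*is a positive semidefinite kernel on $\mathcal G$.*

**Proof** We use the familiar device of testing on small balls (see de la Harpe and Pache, 2005). Let $a_1,\dots,a_n\in\mathcal G$. Consider the finite set consisting of the $a_i$ and the $ga_j$, where $g$ is a node. Choose $\eta>0$ so small that the balls of radius $\eta$ around its distinct points are disjoint. Then

$$\langle 1_{a_iB_\eta}|\lambda(w)1_{a_jB_\eta}\rangle=\mathrm{vol}(B_\eta)\,w(a_ia_j^{-1}).$$

Since $\lambda(w)\succeq0$, the real matrix $(w(a_ia_j^{-1}))$ is positive semidefinite. It follows that $w$ is symmetric and $|w(g)|\le w(e)$, so $w(e)>0$. Replacing the $a_i$ by their inverses shows that $(w(a_i^{-1}a_j))$ is positive semidefinite too. By symmetry of $w$, the matrix $(Q(a_i,a_j))$ is the entrywise product of these two matrices. The Schur product theorem finishes the proof. ■

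**Lemma 3.3** *The ball $B_{s_0}$ is a finite union of sets $\Sigma_j$, with associated integers $\kappa_j\ge0$ and $0\le z_j\le r$, such that the following holds whenever $0<\delta\le s\le s_0$ and $x\in\Sigma_j\cap B_s$.*

*a) The set $\Sigma_j\cap B_s$ is covered by $\lesssim(s/\delta)^{\kappa_j+z_j}$ balls of radius $\delta$.*

*b) The conjugacy class of $x$ is covered by $\lesssim(s/\delta)^{\kappa_j}$ such balls.*

*c) Each coset of the centralizer of $x$ is covered by $\lesssim\delta^{\kappa_j-d}$ such balls.*

*For $SO(3)$ the pairs $(\kappa_j,z_j)$ are $(0,0)$ and $(2,1)$.*

**Proof** Let $\mathfrak t$ be the Lie algebra of a maximal torus. Each $x\in B_{s_0}$ is conjugate to $\exp H$ for some $H\in\mathfrak t$ with $|H|=|x|$. Since $\exp$ is injective on the ball of radius $s_0$, the centralizer of $\exp H$ is the stabilizer of $H$ under $\mathrm{Ad}$.

This stabilizer is the centralizer of a torus, namely the closure of $\exp(\mathbb RH)$, so it is connected. Its Lie algebra is determined by the set of roots that vanish at $H$. Thus only finitely many stabilizers $L_j$ occur. Let $\mathfrak z_j\subset\mathfrak t$ be the subspace fixed by $L_j$, and put $z_j=\dim\mathfrak z_j$ and $\kappa_j=d-\dim L_j$. Let $\Sigma_j$ consist of the conjugates of those $\exp H$, $|H|\le s_0$, for which $H$ has stabilizer $L_j$.

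The map

$$\mathcal G/L_j\times\{H\in\mathfrak z_j:|H|\le1\}\to\mathcal G,\qquad(gL_j,H)\mapsto\exp(s\,\mathrm{Ad}_gH)$$

has Lipschitz constant $\lesssim s$, and its image contains $\Sigma_j\cap B_s$. Its domain is a fixed compact manifold, possibly with boundary, of dimension $\kappa_j+z_j$. A net in the domain whose mesh is a small multiple of $\delta/s$ gives a). The same argument with $H$ fixed gives b). A coset of the centralizer is the image of $L_j$ under an isometry of $\mathcal G$, which gives c).

In $SO(3)$ the stabilizers are $SO(3)$, for $H=0$, and $SO(2)$ otherwise. ■

### 3.2 The Lower Bound

From now on we put

$$\gamma=\frac25\quad\text{if }\mathcal G=SO(3),\qquad\gamma=\frac{d-r}{6}\quad\text{otherwise}.$$

For $SO(3)$ this is larger than $(d-r)/6=1/3$.

**Theorem 3.4 (Flat Rules)** *Every positive definite $(A,\delta)$-flat rule satisfies*

$$N(w)\gtrsim A^{-5/3}\,\delta^{-d-\gamma}.$$

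**Proof** Write $N=N(w)$ and let $\delta\le s\le s_0$. Put $S=\{a:|w(a)|\ge1/(2N)\}$. The nodes outside $S$ have total absolute weight at most $1/2$, while $\sum_a|w(a)|\ge1$. Therefore

$$\sum_{a\in S}w(a)^2\ge\frac1{4N}. \tag{3}$$

Partition $S$ into sets $S_1,\dots,S_M$ of diameter at most $s$, with $M\lesssim s^{-d}$. We estimate

$$E=\sum_{i=1}^M\ \sum_{a,b\in S_i}Q(a,b)$$

from both sides.

We have $Q(a,e)=w(a)^2$. The Cauchy–Schwarz inequality for the kernel $Q$ of Lemma 3.2 thus gives

$$\Big(\sum_{a\in S_i}w(a)^2\Big)^2\le w(e)^2\sum_{a,b\in S_i}Q(a,b).$$

We sum over $i$, apply Cauchy–Schwarz to this sum, and use (3) and $w(e)\le A\delta^d$. The result is

$$E\ge\frac{1}{16N^2M\,w(e)^2}\gtrsim\frac{s^d}{A^2\delta^{2d}N^2}. \tag{4}$$

For the upper estimate, let $a,b\in S_i$. Then $x=a^{-1}b$ lies in $B_s$, and $y=ba^{-1}$ equals $axa^{-1}$. The pair $(a,x)$ determines $b$, and $1\le2N|w(a)|$. Hence

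$$E\le2N\sum_{x\in B_s}|w(x)|\sum_{y\text{ conjugate to }x}|w(y)|\sum_{a:\ axa^{-1}=y}|w(a)|.$$

Consider the terms with $x\in\Sigma_j$. The innermost sum runs over a coset of the centralizer of $x$. By Lemma 3.3 and flatness it is $\lesssim A\delta^{\kappa_j}$. Likewise, the conjugacy class of $x$ has absolute weight $\lesssim A\delta^d(s/\delta)^{\kappa_j}$, and $\Sigma_j\cap B_s$ has absolute weight $\lesssim A\delta^d(s/\delta)^{\kappa_j+z_j}$. Multiplying these bounds gives

$$E\lesssim NA^3\delta^{2d}\,\Gamma,\qquad\Gamma=\max_j\,(s/\delta)^{z_j}(s^2/\delta)^{\kappa_j}. \tag{5}$$

By (4) and (5),

$$N^3\gtrsim A^{-5}\,\delta^{-3d}\,\frac{(s/\delta)^d}{\Gamma}.$$

Choose $s=\delta^{1/2}$. Then $\Gamma\le\delta^{-r/2}$, so $N^3\gtrsim A^{-5}\delta^{-3d-(d-r)/2}$. For $SO(3)$ choose $s=\delta^{3/5}$ instead. Both pairs $(\kappa_j,z_j)$ then contribute $1$ to the maximum, so $N^3\gtrsim A^{-5}\delta^{-9-6/5}$. If the chosen $s$ exceeds $s_0$, then $\delta\gtrsim1$ and the assertion follows from $N\ge1$. ■

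Exact rules with little negative mass are flat, which yields the main lower bound.

**Theorem 3.5 (Exact Rules)** *Let $w$ be positive definite and exact of degree $t\ge1$, with negative mass $m$. Then*

$$N(w)\gtrsim\min(t,m^{-1/d})^{\,d+\gamma}.$$

*In particular, $N(w)\gtrsim t^{d+\gamma}$ if $w$ is nonnegative, and more generally if $m\le t^{-d}$.*

**Proof** Put $\tau=\min(t,m^{-1/d})$, with $\tau=t$ if $m=0$. We may assume $\tau\ge1$. For $g\in\mathcal G$ let

$$f(h)=D_{\tau/2}(g^{-1}h)^2/n_{\tau/2}^2 .$$

Then $f\in\mathcal P_\tau$, $0\le f\le1$ and $\int f=1/n_{\tau/2}$. If $|\pi|\le\tau/2$ and $|h|\le1/\tau$, then $|\chi_\pi(h)-\dim\pi|\le(\dim\pi)/2$. Hence $f\ge1/4$ on $gB_{1/\tau}$, and

$$\tfrac14|w|(gB_{1/\tau})\le|w|(f)\le w(f)+2m=\frac1{n_{\tau/2}}+2m\lesssim\tau^{-d}.$$

Now apply Theorem 3.4 with $\delta=1/\tau$. ■

## 4. Constructing Rules with Signed Weights

Some restriction on the signs is necessary in Theorem 3.5. To show this, we add to an ordinary rule a small multiple of a discrete high-pass filter. The filter vanishes on the representations of low degree and is uniformly positive on all those of high degree. The difficulty is that these infinitely many conditions must be met with $O(t^d)$ nodes.

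### 4.1 Averaging Near the Identity

Put $u_s=1_{B_s}/\mathrm{vol}(B_s)$.

**Lemma 4.1** *If $\pi$ is irreducible and $0<s\le s_0$, then $\pi(u_s)=bI$ with $|b|\,|\pi|\lesssim1/s$.*

**Proof** The function $u_s$ is invariant under conjugation, so $\pi(u_s)$ is a scalar by Schur's lemma. Let $g=\exp(hX)$ with $|X|=1$ and $0<h<s$. Then

$$|b|\,\|\pi(g)-I\|\le\|\lambda(g)u_s-u_s\|_1\le\frac{\mathrm{vol}(B_{s+h}\setminus B_{s-h})}{\mathrm{vol}(B_s)}\lesssim\frac hs .$$

Divide by $h$ and let $h\to0$. ■

We need a finite substitute for $u_s$. Finite sets near the identity with a spectral gap at high frequencies appear in the restricted spectral gap theorem of Boutonnet et al. (2017). To control the number of nodes we use the following result of Lubotzky et al. (1986, 1987).

Let $p\equiv1\pmod4$ be prime. Let $\omega_p$ be the uniform rule on the $2(p+1)$ unit quaternions $(a_0+a_1\mathbf i+a_2\mathbf j+a_3\mathbf k)/\sqrt p$ with $a_0$ an odd integer and $a_1,a_2,a_3$ even integers. This is a symmetric rule on $SU(2)$, and

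$$\|\pi(\omega_p)\|\le\frac{2\sqrt p}{p+1}\le\frac2{\sqrt p}\quad\text{for every nontrivial irreducible }\pi. \tag{6}$$

The cited theorem covers the representations that factor through $SO(3)$. For the others $\pi(\omega_p)=0$, because the set of nodes is invariant under multiplication by $-1$.

**Lemma 4.2** *There is a constant $C$ with the following property. For every $0<\eta\le1$ there is a symmetric nonnegative rule $\nu$ on $SU(2)$, with $\lesssim\eta^{-3}$ nodes, all in $B_\eta$, such that $\|\pi(\nu)\|\le1/2$ for all irreducible $\pi$ with $|\pi|>C/\eta$.*

**Proof** After adjusting the constants we may assume $\eta\le s_0$. Put $u=u_{\eta/2}$ and $\beta=\mathrm{vol}(B_{\eta/2})\asymp\eta^3$. By the prime number theorem for progressions there is a prime $p\equiv1\pmod 4$ with $256\beta^{-2}\le p\lesssim\beta^{-2}$. By (6), every representation $U$ of $SU(2)$ satisfies

$$\Big\|U(\omega_p)-\int U(g)\,dg\Big\|\le\frac\beta8. \tag{7}$$

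The function $f(g)=\langle u|\lambda(g)u\rangle=(u*u)(g)$ is a symmetric probability density supported in $B_\eta$. Apply (7) to $U=\lambda\otimes\pi$ and to vectors of the form $u\otimes v$. Since $\|u\|_2^2=1/\beta$, the pointwise product $f\omega_p$ satisfies

$$\|\pi(f\omega_p)-\pi(f)\|\le1/8\quad\text{for all }\pi.$$

The trivial representation gives $\omega_p(f)\ge7/8$. Put $\nu=f\omega_p/\omega_p(f)$. By Lemma 4.1, for a suitable $C$ we have $\|\pi(f)\|=\|\pi(u)\|^2\le1/8$ whenever $|\pi|>C/\eta$. For these $\pi$ we obtain $\|\pi(\nu)\|\le2/7$.

To count the nodes, let $F(g)=\langle1_{B_\eta}|\lambda(g)1_{B_\eta}\rangle/\beta$. If $|g|\le\eta$, then $B_\eta\cap gB_\eta$ contains the ball of radius $\eta/2$ around a midpoint of $e$ and $g$. So $F\ge1$ on $B_\eta$. By (7),

$$\omega_p(B_\eta)\le\omega_p(F)\le\frac{\mathrm{vol}(B_\eta)^2}{\beta}+\frac{\mathrm{vol}(B_\eta)}8\lesssim\beta .$$

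Thus $N(\nu)\le2(p+1)\,\omega_p(B_\eta)\lesssim1/\beta$. ■

**Lemma 4.3** *Let $\mathcal G$ be semisimple. There are constants $c\in(0,1)$ and $C_0\ge1$ with the following property. For every $0<\eta\le1$ there is a symmetric nonnegative rule $\nu_\eta$ with $\lesssim\eta^{-3}$ nodes, all in $B_\eta$, such that $\pi(\nu_\eta)\preceq(1-c)I$ for all irreducible $\pi$ with $|\pi|>C_0/\eta$.*

**Proof** The copies of $\mathfrak{su}(2)$ associated with the roots span the Lie algebra of $\mathcal G$. So there are homomorphisms $\iota_1,\dots,\iota_d:SU(2)\to\mathcal G$, not necessarily distinct, and unit vectors $Y_i\in\mathfrak{su}(2)$ such that the $X_i=d\iota_i(Y_i)$ form a basis. Take $\nu$ from Lemma 4.2 for a radius $\eta'\asymp\eta$ so small that $\iota_i(B_{\eta'})\subset B_\eta$ for all $i$. Let $\nu_\eta$ be the average of the $d$ images of $\nu$, and put $c=1/(128d^3)$.

Suppose that $\pi$ is irreducible and that a unit vector $v$ satisfies $\langle v|\pi(\nu_\eta)v\rangle>1-c$. We must show that $|\pi|\lesssim1/\eta$. Each term of the average is at most $1$, so

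$$\langle v|(\pi\circ\iota_i)(\nu)v\rangle>1-dc\quad\text{for every }i.$$

For fixed $i$ write $v=v'+v''$, where $v'$ is the projection of $v$ onto the components of $\pi\circ\iota_i$ of degree at most $C/\eta'$. By Lemma 4.2 the left side above is at most $1-\|v''\|^2/2$. Hence $\|v''\|\le\sqrt{2dc}=1/(8d)$, and

$$\|\pi(\exp hX_i)v-v\|\le\frac1{4d}+\frac{C|h|}{\eta'}\qquad(h\in\mathbb R).$$

By the inverse function theorem, for small $s$ every $g\in B_s$ is a product $\exp(h_1X_1)\cdots\exp(h_dX_d)$ with $|h_i|\lesssim s$. For a sufficiently small $s\asymp\eta$, the triangle inequality gives $\|\pi(g)v-v\|\le1/2$ on $B_s$. The scalar $b$ of Lemma 4.1 then has modulus at least $1/2$, so $|\pi|\lesssim1/\eta$. ■

### 4.2 A Discrete High-Pass Filter

Let $\delta_e$ be the unit mass at $e$. The difference $\delta_e-\nu_\eta$ is uniformly positive at high degrees, but at low degrees it is only small. We make it vanish there by using a classical kernel of de la Vallée Poussin type.

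**Lemma 4.4** *Let $t\ge1$ and $V_t=D_{2t}D_t/n_t$. For irreducible $\pi$ we have $\pi(V_t)=b_\pi I$ with $0\le b_\pi\le1$, and $b_\pi=1$ if $|\pi|\le t$. Moreover, $\|V_t-\lambda(g)V_t\|_1\lesssim t|g|$.*

**Proof** By Schur's lemma $\pi(V_t)=b_\pi I$. Taking traces gives $b_\pi=\int D_{2t}\psi$, where $\psi=D_t\chi_\pi/(n_t\dim\pi)$. Decomposing tensor products, we write $\psi=\sum_{\pi'}c_{\pi'}\chi_{\pi'}$ with $c_{\pi'}\ge0$ and $\sum c_{\pi'}\dim\pi'=\psi(e)=1$. Thus

$$b_\pi=\sum_{|\pi'|\le2t}c_{\pi'}\dim\pi'\in[0,1].$$

If $|\pi|\le t$, all $\pi'$ that occur have degree at most $2t$, so $b_\pi=1$.

For $f\in\mathcal P_s$ we have $\|f-\lambda(g)f\|_2\le s|g|\,\|f\|_2$. We apply this to the two factors of $V_t$ and use Cauchy–Schwarz. This gives $\|V_t-\lambda(g)V_t\|_1\le3t|g|\sqrt{n_{2t}/n_t}$. ■

**Lemma 4.5** *Let $\mathcal G$ be semisimple, let $t\ge1$, and let $c,C_0$ be as in Lemma 4.3. There are a number $t_1$ with $C_0t\le t_1\lesssim t$ and a real function $L$ with $\lesssim t^d$ nodes and $\sum_g|L(g)|\le3$, such that for irreducible $\pi$*

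$$\pi(L)=0\ \text{ if }|\pi|\le t,\qquad\pi(L)\succeq0\ \text{ if }|\pi|\le t_1,\qquad\pi(L)\succeq\tfrac c2I\ \text{ if }|\pi|>t_1 .$$

**Proof** Put $\eta=\eta_0/t$, $t_1=C_0/\eta$ and

$$h=V_t-\nu_\eta*V_t=\sum_g\nu_\eta(g)\big(V_t-\lambda(g)V_t\big).$$

By Lemma 4.4 we can fix the constant $\eta_0\in(0,1]$ so that $\|h\|_1\le c/2$ for all $t\ge1$. The matrices $\pi(h)=b_\pi(I-\pi(\nu_\eta))$ are hermitian.

Apply Tchakaloff's theorem on $\mathcal P_{t_1}$ to the positive and negative parts of $h\,dg$. We obtain a real function $\ell$ with $\lesssim t^d$ nodes, with $\sum_g|\ell(g)|\le c/2$, and with $\pi(\ell)=\pi(h)$ for $|\pi|\le t_1$. These properties are preserved when $\ell$ is replaced by $(\ell+\ell^\vee)/2$, so we may take $\ell$ symmetric.

Put $L=\delta_e-\nu_\eta-\ell$. Its absolute weights sum to at most $3$. Since $d\ge3$, it has $\lesssim t^3+t^d\lesssim t^d$ nodes. For $|\pi|\le t_1$,

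$$\pi(L)=(1-b_\pi)\big(I-\pi(\nu_\eta)\big)\succeq0,$$

and this is zero if $|\pi|\le t$. For $|\pi|>t_1$ we have $I-\pi(\nu_\eta)\succeq cI$ and $\|\pi(\ell)\|\le c/2$. ■

**Theorem 4.6 (Signed Rules of Optimal Order)** *For every compact connected Lie group there is a constant $C_1$ with the following property. For all $t\ge1$ and $0<\varepsilon\le1$ there is a positive definite rule, exact of degree $t$, with negative mass at most $\varepsilon$ and $\lesssim\varepsilon^{-C_1}t^d$ nodes.*

**Proof** First let $\mathcal G$ be semisimple, and take $L$ and $t_1$ from Lemma 4.5. The rule $\theta=(\delta_e+\nu_1)/2$ has $\lesssim1$ nodes and satisfies $0\preceq\pi(\theta)\preceq(1-c/2)I$ for $|\pi|>C_0$. Let $n$ be the least positive integer with $(1-c/2)^n\le c\varepsilon/6$. By Tchakaloff's theorem there is a nonnegative rule $q$, exact of degree $t_1$, with $\lesssim t^d$ nodes. Put

$$w_0=\tfrac12\big(q*\theta^{*n}+(q*\theta^{*n})^\vee\big).$$

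This rule is symmetric, nonnegative and exact of degree $t_1$. It has at most $2N(q)N(\theta)^n\lesssim\varepsilon^{-C_1}t^d$ nodes, and $\|\pi(w_0)\|\le c\varepsilon/6$ for $|\pi|>t_1$.

Now put $w=w_0+(\varepsilon/3)L$. This is a rule, exact of degree $t$, with negative mass at most $\varepsilon$. For $|\pi|\le t_1$ both summands of $\pi(w)$ are positive semidefinite. For $|\pi|>t_1$ we have $\pi(w)\succeq(-c\varepsilon/6+c\varepsilon/6)I=0$.

In general, let $T_0$ be the identity component of the center and $\mathcal G_1$ the commutator subgroup, which is semisimple or trivial. Multiplication $T_0\times\mathcal G_1\to\mathcal G$ is a finite covering, and we pull back the inner product. On $T_0$ take the uniform rule on a finite subgroup with $\lesssim t^{\dim T_0}$ elements that is exact of degree $t$, as in Proposition 2.3. On $\mathcal G_1$ take the rule just constructed, or $\delta_e$ if $\mathcal G_1$ is trivial.

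The irreducible representations of the product are the $\chi\otimes\pi$, and $\max(|\chi|,|\pi|)\le|\chi\otimes\pi|$. So the product rule is positive definite and exact of degree $t$. Its image in $\mathcal G$ keeps both properties, and neither the number of nodes nor the negative mass increases. ■

These rules are numerically stable, since their absolute weights sum to at most $1+2\varepsilon$. In particular, the integration error for a continuous $f$ is at most $(2+2\varepsilon)\inf_{p\in\mathcal P_t}\|f-p\|_\infty$.

## 5. Applications

We return to Gaussian GIM-kernels. In this section we assume that some pattern $\mathbf x_0\in\mathcal X$ has trivial stabilizer. For 3D rotations, an ordered pair of linearly independent vectors is such a pattern.

### 5.1 Gaussian Kernels for 3D Rotations

**Corollary 5.1** *Let $\mathcal G=SO(3)$ and $t\ge1$, and fix any width $\sigma>0$ and any $\rho$.*

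*a) If $w$ is nonnegative and exact of degree $t$, and the Gaussian $K_w$ is a kernel, then $N(w)\gtrsim t^{17/5}$.*

*b) For fixed $\varepsilon>0$ there is a rule with $O(t^3)$ nodes and negative mass at most $\varepsilon$, exact of degree $t$, for which $K_w$ is a kernel.*

**Proof** Combine Proposition 2.2 with Theorems 3.5 and 4.6. ■

The usual product rules in Euler angles have positive weights and $O(t^3)$ nodes. The symmetrization $(w+w^\vee)/2$ makes their Gram matrices hermitian and at most doubles the number of nodes. By a), for all large $t$ and every Gaussian width, some training set still has a Gram matrix with a negative eigenvalue. No other choice of $O(t^3)$ nodes and nonnegative weights avoids this while keeping exactness. The corollary does not estimate the size of that eigenvalue or of the training set.

### 5.2 Narrow Gaussian Kernels

Exactness is not essential to the obstruction. A $\sigma$-net with about $\sigma^{-d}$ nodes is fine enough to resolve a Gaussian of width $\sigma$. On a non-abelian group, a nonnegative rule of that size which yields a kernel must overestimate a Gaussian group integral by an unbounded factor as $\sigma\to0$.

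**Corollary 5.2** *Let $0<\sigma\le1$, and let $w$ be a nonnegative rule such that $K_w$ is a kernel for $k_\sigma$ and some $\rho$. Suppose that*

$$\sum_gw(g)\,k_\sigma(\mathbf x_0,g\mathbf x_0)\le A\int_{\mathcal G}k_\sigma(\mathbf x_0,g\mathbf x_0)\,dg .$$

*Then $N(w)\gtrsim\sigma^{-d-\gamma}$, where the constant may also depend on $A$, on the action and on $\mathbf x_0$.*

**Proof** The orbit map is a smooth embedding, so $\|g\mathbf x_0-\mathbf x_0\|\asymp|g|$. Hence the integral is $\lesssim\sigma^d$, and its integrand is $\gtrsim1$ on $B_{2\sigma}$. It follows that $w(B_{2\sigma})\lesssim\sigma^d$.

Put $f_g=1_{gB_\sigma}$. The balls $gB_\sigma$ and $hgB_\sigma$ meet only if $|h|\le2\sigma$. On the other hand, $gB_\sigma\cap hB_\sigma$ contains $gB_{\sigma/2}$ if $h\in gB_{\sigma/2}$. Therefore

$$\langle f_g|\lambda(w)f_g\rangle\le w(B_{2\sigma})\,\mathrm{vol}(B_\sigma),\qquad\langle f_g|\lambda(w)f_e\rangle\ge w(gB_{\sigma/2})\,\mathrm{vol}(B_{\sigma/2}).$$

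By Proposition 2.2, $w$ is positive definite, so $\lambda(w)\succeq0$. The Cauchy–Schwarz inequality for this operator gives $w(gB_{\sigma/2})\lesssim\sigma^d$ for all $g$. Now apply Theorem 3.4 with $\delta=\sigma/2$. ■

## 6. Conclusion and Outlook

The discretization used by Reisert and Burkhardt (2007) has nonnegative weights, preserves positive definiteness, and has a number of nodes of optimal order for its degree of exactness. Among compact connected Lie groups, these three properties can be had together only on tori. On every such group, any two of them can be had together.

The exact exponent for nonnegative positive definite rules remains open, and we do not claim that either end of the interval $[17/5,5]$ for $SO(3)$ is sharp. It would also be useful to know the least negative mass that permits $O(t^d)$ nodes, and to find signed rules with small constants for the degrees used in practice. Finally, our lower bounds concern one fixed rule for all pairs of patterns. Rules that adapt to the patterns, and methods that avoid quadrature, are not covered.
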